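# Identifiability of Nonlinear Mixtures of Sign-Symmetric Dependent Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the blind separation of $n$ dependent sources from noise-free mixtures produced by an unknown homeomorphism. We assume that the sources have full support and that reversing the sign of any one of them leaves their joint law unchanged. We also assume memory: the conditional law of the next samples is a locally Lipschitz function of the present sample and is not constant on any nontrivial connected set. We prove that every demixer with sign-symmetric outputs agrees in sign with an *orthogonal* mixture of $n$ separated signals, built from eigenfunctions of an observable kernel. If the $n$ eigenvalues are distinct, every such demixer recovers the sources up to order, sign and an unavoidable positive gain that depends on the amplitudes. For two sources we determine the non-separable laws exactly. Within a regular class of autoregressive sources with distinct positive coefficients and dependent, heteroskedastic, unimodal innovations, the gain is constant.

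## I. Introduction and Background

In blind source separation (BSS) one observes mixtures of $n\ge2$ signals $S_t=[s_1(t),\dots,s_n(t)]^\intercal$ and must recover the signals without knowing how they were mixed. For linear mixtures $X_t=\mathbf AS_t$, a standard tool is the adaptive scheme [2]

$$\hat S_t=\mathbf B_{t-1}X_t,\qquad \mathbf B_t=\mathbf B_{t-1}-\mu\mathbf H(\hat S_t)\mathbf B_{t-1}.\tag{1}$$

It was designed for independent sources. Moustakides, Salib and Basioti showed that a symmetry of the joint density can take the place of independence.

**Theorem 1** ([1]). *Let $n=2$, and let the source density $\mathsf f$ be even in each argument and satisfy the regularity conditions of [1]. Some choice of $\mathbf H$ makes a separating matrix a locally stable equilibrium of the mean field of (1), unless $\mathsf f$ is a function of $K_2s_1^2+K_1s_2^2$ for some $K_1,K_2>0$.*

They concluded that separation is due to symmetry. The present paper asks whether this principle survives when linearity is abandoned too. We observe

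$$X_t=\mathsf a(S_t),\tag{2}$$

where $\mathsf a$ is an unknown homeomorphism of $\mathbb R^n$ onto a set $\mathcal X\subset\mathbb R^m$. It need not be differentiable. A *demixer* is any homeomorphism $\mathsf b:\mathcal X\to\mathbb R^n$, with output $\hat S_t=\mathsf b(X_t)$. For the analysis we use the overall map $\mathsf c=\mathsf b\circ\mathsf a$, so that $\hat S_t=\mathsf c(S_t)$.

The nonlinear counterpart of a positive diagonal matrix is a *gain*. This is a continuous map $\Gamma:\mathbb R^n\to\mathbb R^n$ of the form

$$\Gamma_i(s)=s_i\,\gamma_i(|s_1|,\dots,|s_n|),\qquad\gamma_i>0.\tag{3}$$

We call $\mathsf c$ *non-mixing* if it is a gain followed by a signed permutation. Each output then has exactly the zero crossings of one source and, up to a global sign, its sign sequence. Data carried by the signs are recovered without error. Amplitudes may still interfere through $\gamma_i$, and Section V gives two settings in which this can be removed.

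Some temporal structure is needed. Take i.i.d. samples with a symmetric density whose successive conditional distribution functions are continuous and strictly increasing. The Darmois construction [3] is then a gain that makes the sources standard Gaussian, after which any rotation preserves their law.

## II. Proposed Separation Criterion

Under Assumptions A1 and A2 below, we obtain three results.

- We reduce the infinite-dimensional ambiguity of (2), apart from gains, to one $n\times n$ orthogonal matrix. This matrix is a signed permutation whenever $n$ observable eigenvalues are distinct (Theorem 2).
- We identify all non-separable pairs of sources, for any method that relies only on sign symmetry (Theorem 3).
- For a class of dependent autoregressive sources (Assumption A3), we show that distinct coefficients give recovery up to constant factors (Theorem 4).

For linear mixtures, symmetry and related weakenings of independence have been studied further in [4], [5]. For nonlinear mixtures of time series, the principal identifiability theorems assume independent sources [6]–[8]. Results for dependent sources use interventions [9], sparse or known dynamics [10], [11], Gaussian mixtures with piecewise affine mixing [12], or a dynamic equation with additive shocks [13]. The result with the conclusion closest to ours is [14]. It recovers quantized dependent sources under any diffeomorphism, provided their density jumps across a grid of coordinate hyperplanes. Theorem 2 locates the hyperplanes $s_i=0$ although nothing in the density need mark them, and it uses no model for the dynamics.

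Several ingredients have precedents. Metrics and eigenfunctions computed from time series are used in [15]–[18]. That intrinsic symmetries act linearly on eigenfunctions is the basis of [19], and the extremal spectral role of the reflection representation of a finite Coxeter group appears in [20]. The dimension argument that completes Theorem 2 is due to Repovš and Ščepin [21].

Fix a time $t$ and a length $p\ge1$, and consider the window $W=(S_t,\dots,S_{t+p})$. Maps of $\mathbb R^n$ act on windows sample by sample. Let $\tau_i$ reverse the $i$th coordinate. A window is *sign-symmetric* if its law is unchanged by every $\tau_i$.

Let $\nu$ be the law of $S_t$, and let $P_s$ be the conditional law of $(S_{t+1},\dots,S_{t+p})$ given $S_t=s$. We compare laws by the Hellinger distance $D$, where $D^2(P,P')=1-\int\sqrt{dP\,dP'}$.

**A1.** *$W$ is sign-symmetric, and $\nu$ gives positive mass to every nonempty open set.*

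**A2.** *The map $s\mapsto P_s$ has a version that is locally Lipschitz for $D$ and is not constant on any connected set with more than one point.*

Assumption A1 forces square-integrable sources to be uncorrelated, but it allows any dependence among their amplitudes. For smooth families, the Lipschitz condition holds when the Fisher information is locally bounded. We assume no moments, stationarity or Markov property.

Our criterion is to make the outputs sign-symmetric. Thus a homeomorphism $\mathsf c$ is a *solution* if $\mathsf c(W)$ is sign-symmetric. Equivalently,

$$\mathsf E[\mathsf h(\hat S_t,\dots,\hat S_{t+p})]=0\tag{4}$$

for every bounded $\mathsf h$ that changes sign when one output is reversed. These equations extend the off-diagonal equilibrium equations of [1] to several lags. Every non-mixing homeomorphism is a solution, so symmetry alone cannot remove the gain. The question is whether there are other solutions.

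## III. Reflections and Eigenfunctions

A *symmetry* is a homeomorphism $g$ of $\mathbb R^n$ such that $g(W)$ has the law of $W$. A *reflection* is a symmetry $r$ that is conjugate to $\tau_1$ by some homeomorphism. Its fixed set $M_r$ is its *mirror*. The complement of $M_r$ has two components, the *sides*, which $r$ exchanges.

A solution $\mathsf c$ produces $n$ commuting reflections

$$r_j=\mathsf c^{-1}\circ\tau_j\circ\mathsf c,\qquad M_{r_j}=\{\mathsf c_j=0\}.\tag{5}$$

We therefore set out to describe all reflections.

### A. An Observable Kernel

The length of a continuous path $\zeta$ is the supremum of $\sum_kD(P_{\zeta(u_{k-1})},P_{\zeta(u_k)})$ over partitions $\{u_k\}$. Let $d(s,z)$ be the infimum of the lengths of paths from $s$ to $z$. Hellinger distances are unchanged by invertible maps. Hence $d$, viewed on $\mathcal X$, can be computed from the law of the observations.

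Assumptions A1 and A2 are in force throughout this section.

**Lemma 1.** *The function $d$ is a metric that induces the usual topology, and $d(s,z)\le C_R|s-z|$ for $|s|,|z|\le R$. Every symmetry $g$ carries $P_s$ to $P_{g(s)}$ for all $s$, and preserves $d$. If $s,z$ lie on the same side of a reflection $r$, then*

$$d(s,z)\le d(s,r(z)).\tag{6}$$

*Proof.* See the Appendix. ∎

On $L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$, define

$$\mathsf Ku(s)=\int e^{-d(s,z)^2}u(z)\,d\nu(z).\tag{7}$$

This operator is compact and self-adjoint, and it commutes with $u\mapsto u\circ g$ for every symmetry $g$. Its eigenfunctions with nonzero eigenvalue are bounded and continuous. Since $\nu$ has full support, identities between them hold at every point.

**Lemma 2.** *Let $r$ be a reflection. On the functions with $u\circ r=-u$, the largest eigenvalue $\kappa_r$ of $\mathsf K$ is positive and simple. Its unit eigenfunction $\psi_r$ is strictly positive on one side of $r$, strictly negative on the other, and zero on $M_r$.*

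*Proof.* Such functions are determined by their restriction to one side $U$. There $\mathsf K$ acts through the continuous symmetric kernel

$$q(s,z)=e^{-d(s,z)^2}-e^{-d(s,r(z))^2}.$$

By Lemma 1, $q\ge0$ and $q(s,s)>0$, so $\kappa_r>0$.

Let $u$ be an eigenfunction for $\kappa_r$ on $U$. Then $|u|$ also maximizes the Rayleigh quotient and is therefore an eigenfunction. If $u(s)=0$ at some $s\in U$, then $\int_Uq(s,z)|u(z)|\,d\nu(z)=0$, so $u$ vanishes near $s$. The zero set of $u$ is thus open and closed in the connected set $U$, and must be empty. Every eigenfunction for $\kappa_r$ consequently has one strict sign on $U$. No two of them are orthogonal, which proves simplicity. ∎

The same argument on all of $\mathbb R^n$ shows that the top eigenvalue of $\mathsf K$ is simple, with a unit eigenfunction $\psi_0>0$. By uniqueness, $\psi_0$ is invariant under every symmetry.

Write $\kappa_i=\kappa_{\tau_i}$ and $\psi_i=\psi_{\tau_i}$, choosing $\psi_i$ to have the sign of $s_i$. Uniqueness gives $\psi_i\circ\tau_j=\psi_i$ for $j\ne i$, so $\psi_1,\dots,\psi_n$ are orthonormal. Put

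$$\Psi=[\psi_1,\dots,\psi_n]^\intercal,\qquad\mathsf y=\Psi/\psi_0.\tag{8}$$

The map $\mathsf y$ is a gain, though not necessarily an invertible one. We call the components of $\mathsf y(S_t)$ the *canonical signals*.

### B. Linearization

The next lemma says that nonlinear reflections act on the functions $\psi_r$ as Euclidean reflections.

**Lemma 3.** *For any two reflections $r,r'$,*

$$\psi_r\circ r'=\psi_r-2\langle\psi_r,\psi_{r'}\rangle\psi_{r'}.\tag{9}$$

*Proof.* Let $u$ be an eigenfunction with eigenvalue at least $\kappa_r$. The function $u-u\circ r$ is odd under $r$ and lies in the same eigenspace as $u$. By Lemma 2 it is a multiple of $\psi_r$. Taking the inner product with $\psi_r$ gives

$$u\circ r=u-2\langle u,\psi_r\rangle\psi_r.\tag{10}$$

Applied to $r'$, this proves (9) when $\kappa_r\ge\kappa_{r'}$.

Now let $\kappa_r<\kappa_{r'}$. The two eigenfunctions are orthogonal, so we must show that $w=\psi_r\circ r'$ equals $\psi_r$. By (10), $\psi_{r'}\circ r=\psi_{r'}$. Hence $r$ preserves $M_{r'}$ and each side of $r'$.

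There is a point $s\in M_{r'}\setminus M_r$. Otherwise one side of $r$, being connected and disjoint from $M_{r'}$, would lie in a side of $r'$. Its image under $r$ would lie in that same side. The other side of $r'$ would then be contained in $M_r$, which has empty interior.

Both $s$ and $r(s)$ are fixed by $r'$, so $w(s)=\psi_r(s)$ and $w(r(s))=-\psi_r(s)$. Evaluating (10) for $u=w$ at $s$ gives $(1-\langle w,\psi_r\rangle)\psi_r(s)=0$. Since $\psi_r(s)\neq0$ and both functions have unit norm, $w=\psi_r$. ∎

It remains to bound the dimension of the space spanned by all the $\psi_r$. This is where the topology of $\mathbb R^n$ enters.

**Lemma 4.** *Every reflection $r$ satisfies $\psi_r(-s)=-\psi_r(s)$ for all $s$.*

*Proof.* See the Appendix. ∎

We can now state the main result. Signs are taken componentwise, with $\operatorname{sgn}0=0$.

**Theorem 2.** *Let the sources satisfy A1 and A2.*

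*(i) For every solution $\mathsf c$ there is an orthogonal matrix $\mathbf Q$ such that*

$$\operatorname{sgn}\mathsf c(s)=\operatorname{sgn}\mathbf Q\,\mathsf y(s)\quad\text{for all }s\in\mathbb R^n.\tag{11}$$

*The window $\mathbf Q\,\mathsf y(W)$ is sign-symmetric, and each row of $\mathbf Q$ is supported on indices with a common value of $\kappa_i$. The solution is non-mixing if and only if $\mathbf Q$ is a signed permutation.*

*(ii) The symmetries form a compact group $G$. Each $g\in G$ satisfies $\mathsf y\circ g=\mathbf Q_g\mathsf y$, and $g\mapsto\mathbf Q_g$ is an injective homomorphism into $O(n)$.*

*In particular, if $\kappa_1,\dots,\kappa_n$ are distinct, every solution is non-mixing.*

*Proof.* For a reflection $r$, put $v_i=\langle\psi_r,\psi_i\rangle$. Applying (9) with $\tau_1,\dots,\tau_n$ in turn gives $\psi_r(-s)=\psi_r(s)-2\sum_iv_i\psi_i(s)$. By Lemma 4, and then by (9) again,

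$$\psi_r=v^\intercal\Psi,\qquad|v|=1,\qquad\Psi\circ r=(\mathbf I-2vv^\intercal)\Psi.\tag{12}$$

Moreover, $v_i=0$ unless $\kappa_i=\kappa_r$.

Let $\mathsf c$ be a solution with reflections (5), and give $\psi_{r_j}$ the sign of $\mathsf c_j$. By uniqueness, $\psi_{r_j}\circ r_k=\psi_{r_j}$ for $k\ne j$, so these $n$ functions are orthonormal. Their vectors $v$ are therefore the rows of an orthogonal matrix $\mathbf Q$, and (11) holds. We also have

$$\mathbf Q\,\mathsf y\circ r_j=\tau_j\mathbf Q\,\mathsf y.\tag{13}$$

Since $r_j$ is a symmetry, $\mathbf Q\,\mathsf y(W)$ is sign-symmetric.

A symmetry $g$ is itself a solution, with $\psi_{r_j}=\psi_j\circ g$. Hence $\mathsf y\circ g=\mathbf Q_g\mathsf y$, and $g\mapsto\mathbf Q_g$ is a homomorphism. Its injectivity and the compactness of $G$ are proved in the Appendix.

Suppose that $\mathbf Q$ is a signed permutation. Replacing $\mathsf c$ by $\mathbf Q^\intercal\mathsf c$, we may take $\mathbf Q=\mathbf I$. Then (13) and injectivity give $r_j=\tau_j$, so $\mathsf c$ commutes with every $\tau_j$. Together with (11), this makes $\mathsf c$ a gain. Conversely, if $\mathsf c$ is non-mixing, the $r_j$ are the $\tau_i$ in some order, and $\mathbf Q$ is a signed permutation. ∎

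**Remark 1.** The eigenvalue condition can be checked from the law of the observations. The rows of $\mathbf Q$ form an eigenbasis of $\operatorname{diag}(\kappa_i)$. Hence the numbers $\kappa_{r_j}$ computed from *any* solution are the $\kappa_i$ in some order. If they are distinct, that solution is non-mixing.

**Remark 2.** Arbitrarily small perturbations of the window law remove ties, though they need not preserve stationarity. Keep $P_s$ and replace $\nu$ by $(1+\epsilon u)\nu$, where $u$ is bounded, has mean zero and is even in each coordinate. This preserves A1, A2 and $d$. The new operator is unitarily equivalent to $(1+\epsilon u)^{1/2}\mathsf K(1+\epsilon u)^{1/2}$. By simplicity in Lemma 2, the derivative of $\kappa_i$ at $\epsilon=0$ is $\kappa_i\int u\psi_i^2\,d\nu$. Each $\psi_i^2-\psi_j^2$ is nonzero, even and of mean zero. So for $u$ outside finitely many hyperplanes, the $\kappa_i$ are distinct for all small $\epsilon\neq0$.

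## IV. Non-Separable Sources

**Definition.** *The sources are separable if every solution is non-mixing.*

This definition refers to no particular algorithm. If $\mathsf c$ is a mixing solution, then $X_t=(\mathsf a\circ\mathsf c^{-1})(\mathsf c(S_t))$ explains the same observations by different sign-symmetric sources. No method based only on the sign symmetry of the window can choose between the two explanations.

By Theorem 2, sources can be non-separable only if two of the $\kappa_i$ coincide and *linear* mixtures of the canonical signals are already ambiguous. For two sources the description is exact.

**Theorem 3.** *Two sources satisfying A1 and A2 are non-separable if and only if there are an invertible gain $\Gamma$ and an integer $k\ge2$ such that the law of $\Gamma(W)$ is invariant under rotation by $\pi/k$.*

*Proof.* Suppose that $\Gamma$ and $k$ exist. Composing the rotation with $\tau_2$ and $\tau_1$ shows that $\Gamma(W)$ is invariant under the reflections in the lines at angles $\pi/(2k)$ and $\pi/2+\pi/(2k)$. Hence $\Gamma$ followed by rotation through $-\pi/(2k)$ is a solution. Its zero sets are not the axes, so it mixes.

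Conversely, a mixing solution produces a reflection different from $\tau_1$ and $\tau_2$. The compact group $G$ then has more than four elements.

Kerékjártó's theorem [22] states that a compact group of homeomorphisms of the 2-sphere is topologically conjugate to a closed subgroup of $O(3)$. Add a point at infinity to the plane. The group $G$ fixes this point, and it fixes the origin, which is the only zero of $\mathsf y$. After conjugation these two points are antipodal, since otherwise $G$ would have at most two elements. So there is a homeomorphism $\Gamma$ of the plane with $\Gamma G\Gamma^{-1}\subset O(2)$.

The images of $\tau_1,\tau_2$ are distinct commuting linear reflections, so their mirrors are perpendicular. After composing $\Gamma$ with an orthogonal matrix, we may assume that it commutes with $\tau_1,\tau_2$ and preserves each quadrant. It is then a gain. The rotations in $\Gamma G\Gamma^{-1}$ form a closed group strictly containing $\{\pm\mathbf I\}$. Such a group contains the rotation by $\pi/k$ for some $k\ge2$. ∎

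Invariance under all rotations is the nonlinear counterpart of the elliptical laws of Theorem 1. Finite rotation groups give isolated additional solutions, which a local stability analysis does not detect.

**Remark 3.** For $n>2$ we prove only a partial converse. Any reflection other than the $\tau_i$ is itself a mixing solution, unless its vector in (12) is $(\pm e_i\pm e_j)/\sqrt2$. Indeed, in all other cases $\mathbf I-2vv^\intercal$ is not a signed permutation. The case we leave undecided is therefore the one in which every additional reflection exchanges two canonical signals, up to sign.

**Remark 4.** Separability gives consistent estimation. Let the sources be stationary, ergodic and separable. Let $\mathcal B$ be a family of demixers that is compact under locally uniform convergence and contains a non-mixing one. Enumerate as $\mathsf h_1,\mathsf h_2,\dots$ the $\tau_i$-odd parts, for all $i$, of the sines and cosines with rational frequencies. Let $\mathsf b_N\in\mathcal B$ minimize

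$$\sum_k2^{-k}\Big|\frac1N\sum_{t=1}^N\mathsf h_k(\hat S_t,\dots,\hat S_{t+p})\Big|.$$

Almost surely the empirical law of the source windows converges weakly. The minimum then tends to zero, and along any convergent subsequence of $\mathsf b_N$ the averages tend to their expectations under the limit. Every limit point of $\mathsf b_N$ thus gives a solution, and so is non-mixing.

## V. Removing the Gain

Every non-mixing solution leads through (8) to the same canonical signals, up to order and sign. For independent sources these signals contain no interference at all, so we recover the usual conclusion of nonlinear independent component analysis.

**Corollary.** *If A1 and A2 hold and the $n$ sources are mutually independent over the window, then $\mathsf y_i$ is a strictly increasing function of $s_i$ alone.*

*Proof.* See the Appendix. ∎

For dependent sources, linear predictability can determine the gain.

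**A3.** *We have $p=1$ and, given $S_t=s$,*

$$s_i(t+1)=\rho_is_i+e_i,\qquad0<\rho_i<1.\tag{14}$$

*The vector $e$ has a density $\mathsf f(e|s)$ that is even in each $e_i$ and strictly decreasing in each $|e_i|$. Its third moments are finite, and $\mathsf E[\,|e|^2\mid s\,]\le C+\delta|s|^2$ with $\beta=\max_i\rho_i^2+3\delta<1$. The map $s\mapsto P_s$ is globally Lipschitz for $D$.*

The innovations may depend on one another, and their joint density may change shape with the amplitudes of all the sources. Since the mean of $P_s$ determines $s$, A3 implies A2.

**Theorem 4.** *Let the sources satisfy A1 and A3 with distinct $\rho_1,\dots,\rho_n$. Then they are separable. Moreover, if the outputs of a solution also satisfy A3, then $\hat s_j(t)=c_js_{\pi(j)}(t)$ for a permutation $\pi$ and nonzero constants $c_j$.*

*Proof.* See the Appendix. ∎

Distinct lag-one correlations are the classical condition for second-order separation of linear mixtures [23]. Within the class A3, the same condition suffices for every homeomorphic mixture. It cannot be dropped, as two independent Gaussian autoregressions with the same coefficient show. When the innovations are independent of the state, the conclusion is closely related to [13].

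## VI. Examples

In each example $p=1$, and $\nu$ is any sign-symmetric law with full support unless stated otherwise.

*Coupled volatilities.* Let $\xi$ be a finite mixture of centered Gaussian vectors with nonsingular diagonal covariances, as in the first example of [1], normalized to unit variances. Take $\xi$ independent of $S_t$, and let

$$s_i(t+1)=\rho_is_i(t)+\Big(\omega_i+\sum_j\alpha_{ij}s_j^2(t)\Big)^{1/2}\xi_i,\tag{15}$$

with $\omega_i>0$ and $\alpha_{ij}\ge0$. The scale factors are bounded below and have bounded gradients, so the Fisher information of $P_s$ is bounded. Theorem 4 applies when the $\rho_i$ are positive and distinct and $\max_i\rho_i^2+3\max_j\sum_i\alpha_{ij}<1$. These sources are in general dependent even conditionally on $S_t$.

*White sources.* Take all $\rho_i=0$ in (15), with $[\alpha_{ij}]$ invertible. The lagged correlations vanish, and the Fisher information is singular on the coordinate hyperplanes. Assumption A2 still holds, because the level sets of $s\mapsto P_s$ are the finite sets $\{(\pm s_1,\dots,\pm s_n)\}$. A symmetry preserves the size of these sets, so it preserves the union of the axes. Every $\mathbf Q_g$ is therefore a signed permutation. The sources are separable unless some reflection exchanges two canonical signals, up to sign.

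*Nonlinear coupling.* Let $s_i(t+1)=s_i(t)F_i(s_1^2(t),\dots,s_n^2(t))+\xi_i$ with smooth $F_i$. If the drift map is finite-to-one, then A1 and A2 hold and Theorem 2 applies, without any knowledge of the $F_i$.

*A non-separable pair.* Let $S_{t+1}=\rho S_t+e$, where $\rho\neq0$ and $e$ is standard Gaussian and independent of $S_t$. Let $\nu$ have the symmetry of a regular hexagon, but not that of a circle. The law of $S_t$ is not elliptical. Nevertheless, Theorem 3 applies with $k=3$ and gives a second solution at $30^\circ$.

## VII. Conclusion

For sources with memory in the sense of A2, sign symmetry reduces the ambiguity of a homeomorphic mixture to a gain and an orthogonal matrix. Distinct eigenvalues reduce the matrix to a signed permutation. Independence, or the autoregressive structure A3, removes the interference caused by the gain. The principle proposed in [1] therefore extends well beyond linear mixtures. Our results concern identifiability and consistency without noise. We have not proved convergence rates, or global convergence of a recursion such as (1) for nonlinear demixers.

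## Appendix

### Proof of Lemma 1

Concatenating paths gives the triangle inequality. Straight segments and A2 give $d(s,z)\le C_R|s-z|$.

Fix $s$ and $\epsilon>0$. We claim that $d(s,z)$ is bounded away from zero on $\{|z-s|\ge\epsilon\}$. Otherwise there are paths from $s$ to the sphere $|z-s|=\epsilon$, staying in the closed ball, whose lengths tend to zero. A subsequence of their traces converges in the Hausdorff distance to a compact connected set that contains $s$ and meets the sphere. By continuity, $P_z=P_s$ on this set, contradicting A2. So $d$ is a metric with the usual topology.

If $g$ is a symmetry, then $P_{g(s)}$ is the image of $P_s$ under $g$ for $\nu$-almost every $s$. Both laws depend continuously on $s$, so this holds for every $s$. Hence $g$ preserves the distances $D(P_s,P_z)$, the lengths of paths, and $d$.

Finally, any path from $s$ to $r(z)$ meets $M_r$. Applying $r$ to the part after the first meeting gives a path from $s$ to $z$ of the same length. This proves (6). ∎

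### Proof of Lemma 4

Let $\psi=\pm\psi_r$, with the sign chosen so that $\psi(0)\le0$. By A1, the map $s\mapsto-s$ is a symmetry. Hence $\tilde\psi(s)=\psi(-s)$ is the eigenfunction attached to the reflection $\tilde r(s)=-r(-s)$. Suppose that $\tilde\psi\ne-\psi$, and put

$$\Omega=\{\psi\ge0,\ \tilde\psi\ge0\}.$$

Note that $\Omega=-\Omega$.

*Step 1: $\Omega$ is a retract of $\mathbb R^n$.* Define the fold $\varphi(s)=s$ if $\psi(s)\ge0$, and $\varphi(s)=r(s)$ otherwise. Define $\tilde\varphi$ in the same way from $\tilde\psi$ and $\tilde r$. Both folds are continuous and fix $\Omega$ pointwise. If $\tilde\psi=\psi$, then $\varphi$ is the required retraction.

Otherwise $\psi$ and $\tilde\psi$ span a Euclidean plane $E\subset L^2(\nu)$. Define $\eta(s)\in E$ by $\langle\eta(s),w\rangle=w(s)$ for all $w\in E$. By Lemma 3, $r$ and $\tilde r$ act on $\eta(s)$ as the linear reflections with normals $\psi$ and $\tilde\psi$.

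Choose polar angles in $E$ so that the half-planes $\langle\cdot,\psi\rangle\ge0$ and $\langle\cdot,\tilde\psi\rangle\ge0$ are $[\theta/2-\pi,\theta/2]$ and $[-\theta/2,\pi-\theta/2]$, where $0<\theta<\pi$. Then $s\in\Omega$ exactly when $\eta(s)$ lies in the closed wedge $[-\theta/2,\theta/2]$.

After one application of $\varphi$, a point outside the wedge has angle $-\alpha$ with $\theta/2<\alpha\le\pi-\theta/2$. The fold $\tilde\varphi$ sends it to the angle $\alpha-\theta$. If it is still outside the wedge, $\varphi$ sends it to $-(\alpha-2\theta)$, and so on. Thus $(\tilde\varphi\circ\varphi)^N$, with $N=\lceil\pi/\theta\rceil+1$, retracts $\mathbb R^n$ onto $\Omega$.

*Step 2: an odd map into $\Omega^*=\Omega\setminus\{0\}$.* If $\psi(0)<0$, then $\Omega^*=\Omega$ is a retract of $\mathbb R^n$. If $\psi(0)=0$, both reflections fix the origin, so the folds send nonzero points to nonzero points. In that case $\Omega^*$ is a retract of $\mathbb R^n\setminus\{0\}$.

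In both cases $\Omega^*$ is nonempty, and every continuous map $\mathbb S^k\to\Omega^*$ with $k\le n-2$ extends over the ball. Start with an odd map on $\mathbb S^0$. Given an odd map on $\mathbb S^k$, extend it over the upper hemisphere of $\mathbb S^{k+1}$, and then over the lower hemisphere by oddness. This produces a continuous odd map $\mathbb S^{n-1}\to\Omega^*$.

*Step 3: contradiction.* The set $\Omega^*$ lies in $\{\psi\ge0\}\setminus\{0\}$. This set is homeomorphic to a closed half-space with at most one boundary point removed, so it is contractible. Our odd map is therefore null-homotopic in $\mathbb R^n\setminus\{0\}$. This contradicts Borsuk's theorem that an odd self-map of $\mathbb S^{n-1}$ has odd degree [24, Prop. 2B.6]. ∎

### Completion of the Proof of Theorem 2

We use five classical facts.

1. The isometries of a connected, locally compact metric space that fix a given point form a compact group in the compact-open topology [25, Ch. I, §4].
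2. A compact group that acts faithfully and continuously on a connected manifold is a Lie group, or contains the group $\mathbb Z_\ell$ of $\ell$-adic integers for some prime $\ell$. See [26, §1].
3. If $\mathbb Z_\ell$ acts faithfully and continuously on a connected $n$-manifold, the orbit space has integral cohomological dimension $n+2$ [27]. Its covering dimension is therefore at least $n+2$.
4. The covering dimension of a separable metric space is at most its Hausdorff dimension [28, Ch. VII].
5. A homeomorphism of finite order of a connected manifold that fixes a nonempty open set pointwise is the identity [29].

We have shown that $\mathsf y\circ g=\mathbf Q_g\mathsf y$. Since $\mathsf y$ vanishes only at the origin, every symmetry is a $d$-isometry fixing the origin. Invariance of the law of $W$ passes to pointwise limits, so $G$ is compact by Fact 1. So is the kernel $G_0=\{g\in G:\mathsf y\circ g=\mathsf y\}$.

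Suppose that $G_0$ contains $\mathbb Z_\ell$. Following [21], metrize the orbit space by $\min_{g\in\mathbb Z_\ell}d(s,g(z))$. By Lemma 1 this space is a locally Lipschitz image of Euclidean $\mathbb R^n$. Its Hausdorff dimension is thus at most $n$, contradicting Facts 3 and 4. By Fact 2, $G_0$ is a compact Lie group.

A nontrivial compact Lie group has a nontrivial element of finite order. It therefore suffices to show that every $g\in G_0$ of finite order is the identity. Such a $g$ preserves the sign of every coordinate. We show by induction on $k$ that it fixes pointwise every coordinate subspace $F$ of dimension $k$. The case $k=0$ is clear.

For $k\geq1$, let $O$ be a closed orthant of $F$. The map $g$ preserves $O$ and, by induction, fixes its boundary in $F$ pointwise. Extending $g|_O$ by the identity gives a homeomorphism of $F$ of finite order that fixes an open set. By Fact 5, $g|_O$ is the identity. Taking $k=n$ shows that $G_0$ is trivial. ∎

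### Proof of the Corollary

Independence gives $\nu=\bigotimes_i\nu_i$ and $P_s=\bigotimes_iP^i_{s_i}$. The second identity holds almost everywhere, and hence everywhere by continuity. Let $L_i(z)$ be the signed Hellinger length of the interval from $0$ to $z$ for the family $P^i$. By A1 and A2, $L_i$ is continuous, odd and strictly increasing. Put $L(s)=(L_i(s_i))_i$.

Let $D_i$ be the Hellinger distance between the $i$th factors, and $\Sigma=\sum_iD_i^2$. Since $1-D^2=\prod_i(1-D_i^2)$, we have

$$1-e^{-\Sigma}\le D^2\le\Sigma.$$

Apply the upper bound to the path along which $L$ moves on a straight line. This gives $d(s,z)\le|L(s)-L(z)|$. For an arbitrary path, apply the lower bound to finer and finer partitions, and use Minkowski's inequality. Its length is then at least the Euclidean norm of the vector of lengths of its coordinate paths. Hence $d(s,z)=|L(s)-L(z)|$.

It follows that $\mathsf K=\bigotimes_i\mathsf K_i$, where $\mathsf K_i$ has the positive semidefinite kernel $e^{-(L_i(z)-L_i(z'))^2}$. The argument of Lemma 2 gives a top eigenfunction $\phi_i>0$ of $\mathsf K_i$, and a top odd eigenfunction $\chi_i$ with the sign of $z$. Take both of unit norm. The eigenfunctions $\prod_j\phi_j$ and $\chi_i\prod_{j\ne i}\phi_j$ have positive inner products with $\psi_0$ and $\psi_i$, respectively. By simplicity they equal these functions, so $\mathsf y_i=\chi_i(s_i)/\phi_i(s_i)$.

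It remains to prove monotonicity. Define $\mathsf Mu=\mathsf K_i(\phi_iu)/\mathsf K_i\phi_i$. The value $\mathsf Mu(z)$ is the mean of $u$ in an exponential family with statistic $L_i$ and parameter $2L_i(z)$. Such a family has a strictly monotone likelihood ratio. So $\mathsf M$ maps nonconstant nondecreasing functions to strictly increasing ones.

Suitably normalized, $\mathsf K_i^N(\phi_i\operatorname{sgn})$ converges to $\chi_i$ in $L^2(\nu_i)$, and also pointwise because the kernel is bounded. Hence $\chi_i/\phi_i$ is a limit of positive multiples of $\mathsf M^N\operatorname{sgn}$, and is nondecreasing. It is nonconstant and a positive multiple of its own image under $\mathsf M$, so it is strictly increasing. ∎

### Proof of Theorem 4

Let $\mathsf Tu(s)=\int u\,dP_s$, and put $\bar s=(\rho_js_j)_j$. We iterate $\mathsf T$ only as an operator, so no Markov property is needed. By Lemma 1, $\mathsf T$ commutes with every symmetry.

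On $\tau_i$-odd functions, restricted to $U=\{s_i>0\}$, the operator $\mathsf T$ acts as

$$\mathsf T_iu(s)=\int_U\big[\mathsf f(z-\bar s\,|s)-\mathsf f(\tau_iz-\bar s\,|s)\big]u(z)\,dz.$$

By A3 this kernel is strictly positive.

*Step 1: decay rates.* On $U$ we have

$$\mathsf T_is_i=\rho_is_i,\qquad\mathsf T_i(s_i|s|^2)\le\rho_is_i(\beta|s|^2+3C),\qquad\mathsf T_i1\le C's_i.$$

The second relation follows from the evenness of $\mathsf f$, which gives

$$\mathsf E[(\bar s_i+e_i)|\bar s+e|^2]=\bar s_i\big(|\bar s|^2+\mathsf E|e|^2+2\mathsf Ee_i^2\big).$$

The third follows from $\mathsf T_i1(s)=P_s(U)-P_{\tau_is}(U)\le\sqrt2\,D(P_s,P_{\tau_is})$. Iterating, we find a constant $C''$ such that

$$\mathsf T_i^k(1+s_i|s|^2)\le C''\rho_i^ks_i(1+|s|^2),\qquad k\ge1.\tag{16}$$

Let $u\ge0$ be bounded away from zero on compact subsets of $U$. We claim that

$$\inf_{k\ge1}\rho_i^{-k}\,\mathsf T_i^ku(s)>0\quad\text{for every }s\in U.\tag{17}$$

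Fix $s$, and choose $\epsilon>0$ with $\epsilon C''(1+|s|^2)\le1/2$. On $U$, the function $z_i-\epsilon(1+z_i|z|^2)$ is positive only within the compact set $\{z_i\ge\epsilon,\ |z|^2\le1/\epsilon\}$. It is therefore at most $Ku(z)$ for some $K>0$. Applying $\mathsf T_i^k$ and using (16) gives $K\mathsf T_i^ku(s)\ge\rho_i^ks_i/2$, which proves (17).

The function $\psi_i$ is bounded, continuous and positive on $U$. By (16), $\mathsf T^k\psi_i(s)=O(\rho_i^k)$ at every $s$. By (17), it has exactly this order when $s_i\neq0$.

*Step 2: separability.* Suppose that a reflection $r$ has a vector $v$ in (12) with at least two nonzero entries. Let $i$ be the index in the support of $v$ with the largest $\rho_i$, and let $j\neq i$ be another index in the support. Applying $\mathsf T^k$ to (12) gives

$$\mathsf T^k\psi_j(r(s))=\mathsf T^k\psi_j(s)-2v_j\sum_lv_l\mathsf T^k\psi_l(s).$$

At a point with $s_i\ne0$, the term $l=i$ has exact order $\rho_i^k$, while every other term is $o(\rho_i^k)$. This is impossible. Every $\mathbf Q$ in Theorem 2 is therefore a signed permutation, and the sources are separable.

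*Step 3: the gain is constant.* Let $\mathsf c$ be a solution whose outputs satisfy A3, with coefficients $\hat\rho_i$. After a signed permutation, $\mathsf c$ is a gain. We have $\mathsf T_i\mathsf c_i=\hat\rho_i\mathsf c_i$ at every point of $U$, because continuous versions of conditional laws are unique. By (17), $\hat\rho_i\ge\rho_i$. The inverse $\mathsf c^{-1}$ is also a gain, so exchanging the roles of sources and outputs gives $\hat\rho_i=\rho_i$.

Suppose that $\mathsf c_i/s_i$ is not constant on $U$. Choose $\theta>0$ so that $h=\theta s_i-\mathsf c_i$ takes both signs there, and let $h^\pm$ be its positive and negative parts. Since $\mathsf T_ih=\rho_ih$,

$$w:=\mathsf T_ih^+-\rho_ih^+=\min\{\mathsf T_ih^+,\mathsf T_ih^-\}.$$

The functions $\mathsf T_i\min\{h^\pm,1\}$ are strictly positive. They are also continuous, because $P_s$ is continuous in total variation. Hence (17) applies to $w$. On the other hand, $h^+\le\theta s_i$, so for every $N$,

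$$\sum_{k=0}^{N-1}\rho_i^{-k-1}\mathsf T_i^kw=\rho_i^{-N}\mathsf T_i^Nh^+-h^+\le\theta s_i.$$

By (17) the left side tends to infinity, a contradiction. So $\mathsf c_i$ is a constant multiple of $s_i$. ∎
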